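# On a nonsmooth variety, descent methods must jump to accumulate at Bouligand stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient descent accumulates at Bouligand stationary points on every closed set, but its iterates can depend discontinuously on the objective function and the initial point. This paper characterizes the closed sets on which some descent method offers the same guarantee continuously. Clarke regularity is necessary but not sufficient, and a real algebraic set qualifies if and only if it is a $C^1$ submanifold. On the $m\times n$ matrices of rank at most $r$, the best guarantee of a continuous method is Clarke stationarity. On the same set, the number of continuous branches needed to descend from every point that is not Bouligand stationary is $\min\{m,n\}$, up to one, whatever $r$ is.

## 1. Introduction

Throughout, $\mathcal E$ is a Euclidean vector space, $C\subseteq\mathcal E$ is nonempty and closed, and $\mathcal F$ is one of two spaces of functions from $\mathcal E$ to $\mathbb R$:

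- **(F1)** the continuously differentiable functions;
- **(F2)** the differentiable functions whose gradient is locally Lipschitz continuous.

In both cases, $\mathcal F$ carries the topology of uniform convergence of functions and gradients on compact sets. Given $f\in\mathcal F$, the problem of interest is
$$\min_{x\in C}f(x).\tag{1.1}$$

Let $N^P_C(x)\subseteq\widehat N_C(x)\subseteq N_C(x)$ be the proximal, regular, and general normal cones to $C$ at $x\in C$. The point $x$ is *proximally (P-)*, *Bouligand (B-)*, or *Mordukhovich (M-) stationary* for $f$ if $-\nabla f(x)$ lies in the first, second, or third of these cones, respectively.

Olikier and Waldspurger [21] proved that projected gradient descent (PGD) accumulates at B-stationary points in case (F1) and at P-stationary points in case (F2). Their example [21, §8] shows how. There, $C$ is the union of the axes of $\mathbb R^2$. The iterates slide along one axis toward the origin, which is only M-stationary, until the projection throws them onto the other axis. Other methods with the same guarantee also make discontinuous choices, such as a rank reduction or an eigenvector [17, 19, 20]. This paper asks whether the jump is necessary: *on which sets can a descent method accumulate at B-stationary points while depending continuously on its data?*

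**Definition 1.1.** A *continuous descent map* is a continuous map $\Phi:\mathcal F\times C\to C$ such that $f(\Phi(f,x))\le f(x)$ for all $(f,x)$. A *continuous method* is a sequence $(\Phi_i)_{i\ge1}$ of such maps; from $(f,x_0)$, it generates $x_i:=\Phi_i(f,x_0)$. It is *monotone* if $(f(x_i))_{i\in\mathbb N}$ is always nonincreasing. A point $x\in C$ is a *trap* of $f$ if $\Phi(f,x)=x$ for every continuous descent map $\Phi$.

A method *accumulates at* points of a given type if, for all $(f,x_0)$, every accumulation point of the generated sequence is of that type. Definition 1.1 allows unlimited memory and complete knowledge of $C$ and $f$. Its only descent requirement is that the iterates stay in the initial sublevel set, as those of nonmonotone PGD do [21, §4]. Continuity holds whenever each iterate is obtained from $x_0$ by finitely many evaluations of $f$ and $\nabla f$ and continuous operations.

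The answer involves a subcone of the tangent cone $T_C(x)$ introduced by Campa and Degiovanni [4].

**Definition 1.2.** A vector $w$ is *continuously tangent* to $C$ at $x$, written $w\in T^c_C(x)$, if, for every $\varepsilon>0$, there exist $\delta>0$ and a continuous map $H:(C\cap B[x,\delta])\times[0,\delta]\to C$ such that, for all $(y,t)$,
$$\|H(y,t)-y-tw\|\le\varepsilon t.\tag{1.2}$$

**Theorem 1.3.** *Every M-stationary point is a trap. Moreover:*

- *a continuous method accumulating at B-stationary points exists if and only if*
$$T^c_C(x)=T_C(x)\quad\text{for all }x\in C;\tag{1.3}$$
- *in case (F2), a continuous method accumulating at P-stationary points exists if and only if (1.3) holds and $N^P_C(x)=\widehat N_C(x)$ for all $x\in C$.*

**Theorem 1.4.** *A real algebraic set satisfies (1.3) if and only if each of its connected components is a $C^1$ submanifold of $\mathcal E$.*

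The third result concerns the variety $\mathbb R^{m\times n}_{\le r}$ of matrices of rank at most $r$, with the Frobenius norm. A map is said to *have $k$ branches* if its domain is the union of $k$ arbitrary subsets on each of which it is continuous.

**Theorem 1.5.** *Let $C=\mathbb R^{m\times n}_{\le r}$ with $m\ge n>r\ge1$.*

1. *A matrix $X\in C$ is a trap of $f$ if and only if $X^\top\nabla f(X)=0$ and $\nabla f(X)X^\top=0$. Some continuous method accumulates at such points.*
2. *Consider the maps that assign to every pair $(X,Z)$ of distinct matrices with $\operatorname{rank}X<r$ a matrix $Y\in C$ such that $\|Y-Z\|<\|X-Z\|$. Their least number of branches is $n$, unless $n$ and $r$ are both even, in which case it is $n-1$ or $n$.*
3. *There is an explicit map $\Gamma:C\times\mathbb R^{m\times n}\to C$ with $n+1$ branches such that the iteration $X_{i+1}:=\Gamma(X_i,X_i-\alpha\nabla f(X_i))$ accumulates at B-stationary points whenever $\nabla f$ is $\frac1\alpha$-Lipschitz continuous.*

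The condition in the first item is Clarke stationarity. M-stationarity further requires $\operatorname{rank}\nabla f(X)\le n-r$ [11], so continuous methods cannot guarantee even M-stationarity on this set. The lower bound in the second item applies to every iteration map that strictly decreases $f$ at the points that are not B-stationary, even if it only has to handle the functions $\frac12\|\cdot-Z\|^2$.

To our knowledge, earlier negative results on B-stationarity concern particular algorithms or stationarity measures. Schneider and Uschmajew [24] noted that methods seeing only tangential components of the gradient are unlikely to handle rank-deficient limits. Levin, Kileel, and Boumal [17] exhibited such a failure, named the underlying phenomenon an *apocalypse*, and showed that Clarke regular sets have none. The obstruction found here affects all continuous methods, and it also occurs on sets without apocalypses.

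Section 2 gathers background material and section 3 discusses related work. Section 4 studies continuous descent maps. Theorems 1.3, 1.4, and 1.5 are proven in sections 5, 6, and 7, with one lower bound deferred to Appendix A. Section 8 gives examples and section 9 concludes.

## 2. Elements of variational analysis and topology

Open and closed balls are denoted by $B(x,\rho)$ and $B[x,\rho]$. "Smooth" means $C^\infty$. The space $\mathcal F$ is separable and metrizable, and the smooth functions are dense in it.

### 2.1. Tangency and normality

This subsection follows [23, Chapter 6]. The cone $T_C(x)$ consists of the limits of $(x_k-x)/t_k$ with $C\ni x_k\to x$ and $t_k>0$. Its polar is $\widehat N_C(x)$. Taking $y=x$ in (1.2) shows that $T^c_C(x)\subseteq T_C(x)$.

A vector $v$ lies in $N^P_C(x)$ if $x$ is a projection of $x+\alpha v$ onto $C$ for some $\alpha>0$, that is,
$$2\alpha\langle v,y-x\rangle\le\|y-x\|^2\quad\text{for all }y\in C.\tag{2.1}$$
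The cone $N_C(x)$ consists of the limits of vectors $v_k\in\widehat N_C(x_k)$ with $C\ni x_k\to x$, and the $v_k$ can be chosen to be proximal normals [23, Exercise 6.18].

The set $C$ is *Clarke regular* at $x$ if $N_C(x)=\widehat N_C(x)$. In that case, $T_C(x)$ is convex and each $w\in T_C(x)$ satisfies $d(y+tw,C)=o(t)$ as $C\ni y\to x$ and $t\downarrow0$ [23, Corollaries 6.29 and 6.30]. Hence, (1.3) holds for a Clarke regular set near which the projection is single-valued and continuous, such as a convex set: let $H(y,t)$ be the projection of $y+tw$.

### 2.2. Topology of semialgebraic sets

Four classical facts are used.

- **(T1)** If $C$ is semialgebraic, $x\in C$, and $\rho$ is small, then $C\cap B[x,\rho]$ is homeomorphic to the cone over the *link* $C\cap\partial B(x,\rho)$, by a map preserving the distance to $x$ [2, Theorem 9.3.6].
- **(T2)** A compact semialgebraic set can be triangulated [2, Theorem 9.2.1]. It is therefore a retract of one of its neighborhoods in $\mathcal E$ [10, Corollary A.10].
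- **(T3)** Every link of a real algebraic set has even Euler characteristic [26].
- **(T4)** If, in a finite simplicial complex of dimension $D\ge1$, every $(D-1)$-simplex is a face of an even number of $D$-simplices, then the complex is not contractible. Indeed, the sum of the $D$-simplices is a nonzero homology class modulo $2$.

## 3. Continuity of descent in the literature

### 3.1. Critical points defined by deformations

Nonsmooth critical point theory calls a point critical if no continuous local deformation decreases the function [6, 12]. The cone $T^c_C$ comes from that theory [4], as does the technique of composing local deformations [5]. The sufficiency of (1.3) is close to these works. Its necessity requires more, because a descent method comes with no control on directions or rates. The sweeping argument that recovers this control is modeled on the noncharacteristic deformations of Kashiwara and Schapira [15, §§2.7 and 5.1].

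Stratified Morse theory [9] shows that sublevel sets can change topology at points that are stationary only on their stratum. This was developed for complementarity constraints in [13] and for sparsity constraints in [16]. The first item of Theorem 1.5 is an algorithmic counterpart that needs no nondegeneracy assumption. Theorem 1.4 is related to the work of Ghomi and Howard [8], who deduce $C^1$ regularity of real hypersurfaces from properties of their tangent cones.

### 3.2. Topological obstructions to algorithms

Topological arguments rule out continuous stabilizing feedback [3] and continuous near-best approximation [14]; Proposition 8.1 is of this kind. Smale [25] bounded the number of branchings of an algorithm by means of cup products, and Appendix A follows his approach. The passage there from arbitrary covers to open covers is a known device [7].

B-stationarity guarantees for discontinuous methods appear in [17, 19, 20, 21, 22, 27]. The map $\Gamma$ borrows from Olikier and Absil [19] the idea of combining a rank reduction with a sparse update.

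## 4. Continuous descent maps

The analysis rests on the fact that a continuous descent map cannot cross a barrier.

**Proposition 4.1.** *Let $\Phi$ be a continuous descent map, $f\in\mathcal F$, and $U\subseteq\mathcal E$ an open set containing $x\in C$. If $f>f(x)$ on $C\cap\partial U$, then $\Phi(f,x)\in U$.*

*Proof.* Multiply a smooth function larger than $|f-f(x)|$ by a smooth cutoff equal to $0$ at $x$ and to $1$ outside $U$. This gives a smooth $q\ge0$ with $q(x)=0$ and $f+q>f(x)$ outside $U$. The path $y(\lambda):=\Phi(f+\lambda q,x)$, $\lambda\in[0,1]$, is continuous and satisfies
$$f(y(\lambda))+\lambda q(y(\lambda))\le f(x).$$
It therefore avoids $\partial U$ and ends in $U$. By connectedness, $y(0)\in U$. ∎

**Proposition 4.2.** *Every M-stationary point of $f\in\mathcal F$ is a trap of $f$.*

*Proof.* The set $\mathcal S$ of pairs $(f,x)$ such that $x$ is a trap of $f$ is closed. By Proposition 4.1 applied to small balls, $(f,x)\in\mathcal S$ if $x$ is a strict local minimizer of $f|_C$.

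Next, let $f$ be smooth and $x$ be P-stationary. By (2.1), there is $K>0$ such that $f(y)\ge f(x)-K\|y-x\|^2$ for all $y\in C$ near $x$. Let $\chi$ be smooth, compactly supported, and equal to $\|\cdot\|^2$ near $0$. Then $x$ is a strict local minimizer on $C$ of
$$f+(K+1)\delta^2\chi\big((\cdot-x)/\delta\big),$$
which tends to $f$ in $\mathcal F$ as $\delta\downarrow0$. Thus, $(f,x)\in\mathcal S$.

Finally, let $x$ be M-stationary for $f\in\mathcal F$. Choose $C\ni x_k\to x$ and $v_k\in N^P_C(x_k)$ with $v_k\to-\nabla f(x)$. Choose smooth $f_k\to f$. After adding linear functions that tend to zero, $-\nabla f_k(x_k)=v_k$. Then $(f_k,x_k)\in\mathcal S$, and hence $(f,x)\in\mathcal S$. ∎

The same barrier argument connects every continuous descent map to the identity.

**Proposition 4.3.** *Given a continuous descent map $\Phi$, define $\Phi^0(f,x):=x$ and*
$$\Phi^\tau(f,x):=\Phi\big(f+\tau^{-1}\|\cdot-x\|^2,\,x\big)\quad\text{for }\tau>0.$$
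*Then $\Phi^\tau(f,x)$ is continuous in $(f,x,\tau)\in\mathcal F\times C\times[0,\infty)$ and tends to $\Phi(f,x)$ as $\tau\to\infty$. Moreover, $f(\Phi^\tau(f,x))<f(x)$ whenever $\Phi^\tau(f,x)\ne x$.*

*Proof.* Only continuity at $\tau=0$ needs an argument. Let $(f_k,x_k,\tau_k)\to(f,x,0)$ with $\tau_k>0$, and let $\rho>0$. The $f_k$ are uniformly bounded on the balls $B[x_k,\rho]$. Thus, for $k$ large, $f_k+\rho^2/\tau_k>f_k(x_k)$ on $\partial B(x_k,\rho)$. Proposition 4.1 gives $\|\Phi^{\tau_k}(f_k,x_k)-x_k\|<\rho$. ∎

No continuous method leaves a trap at which it starts. The next result shows that this is the only limitation.

**Proposition 4.4.** *Some monotone continuous method accumulates at traps.*

*Proof.* Every pair outside $\mathcal S$ is moved by a map of the form $\Phi^\tau$, and the set of pairs that such a map moves is open. Since $\mathcal F\times C$ is separable and metrizable, there is a sequence $\Psi_1,\Psi_2,\dots$ of such maps that together move every pair outside $\mathcal S$. Omitting the argument $f$, define
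$$x_i:=(\Psi_i\circ\dots\circ\Psi_1)(x_{i-1}).$$
This method is continuous and monotone.

Let $x_{i_k}\to x$, so that $f(x_i)\downarrow f(x)$. If $x$ is not a trap, let $j$ be the least index with $\Psi_j(x)\ne x$. For $k$ large,
$$f(x_{i_k+1})\le f\big((\Psi_j\circ\dots\circ\Psi_1)(x_{i_k})\big).$$
The right-hand side tends to $f(\Psi_j(x))<f(x)$, a contradiction. ∎

A localized version with parameters is also needed.

**Proposition 4.5.** *Let $\Lambda$ be a metric space and $p\mapsto g_p$ a continuous map from $\Lambda$ to $\mathcal F$. Let $K\subseteq W\subseteq\Lambda\times C$ with $K$ compact and $W$ open. Assume that $z$ is not a trap of $g_p$ for any $(p,z)\in K$. Then there is a continuous homotopy $R_s:\Lambda\times C\to C$, $s\in[0,1]$, such that:*

1. *$R_s(p,z)=z$ if $s=0$ or $(p,z)\notin W$;*
2. *$(p,R_s(p,z))\in W$ if $(p,z)\in W$;*
3. *$g_p(R_s(p,z))\le g_p(z)$, strictly if $s=1$ and $(p,z)\in K$.*

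*Proof.* Fix $(\bar p,\bar z)\in K$. For some $\Phi$, the path $\tau\mapsto\Phi^\tau(g_{\bar p},\bar z)$ is not constant. Let $\bar\tau$ be the first time at which it reaches a small positive distance from $\bar z$. If this distance is small enough, then, by compactness of $[0,\bar\tau]$, there is an open neighborhood $W'\subseteq W$ of $(\bar p,\bar z)$ such that
$$(p,\Phi^\tau(g_p,z))\in W\quad\text{for all }(p,z)\in W'\text{ and }\tau\in[0,\bar\tau].$$
Let $\theta:\Lambda\times C\to[0,\bar\tau]$ be continuous, zero outside $W'$, and equal to $\bar\tau$ at $(\bar p,\bar z)$. The homotopy $\Phi^{s\theta(p,z)}(g_p,z)$ has the first two properties and strictly decreases $g_p$ whenever it moves $z$. For $s=1$, it moves every point of a neighborhood of $(\bar p,\bar z)$.

Cover $K$ by finitely many such neighborhoods and compose the corresponding homotopies, with $p$ and $s$ fixed. For $s=1$, every point of $K$ is moved by at least one factor, which gives the third property. ∎

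## 5. Analysis for a closed set

This section proves the following statement and deduces Theorem 1.3 from it.

**Theorem 5.1.** *The following are equivalent, and imply that $C$ is Clarke regular at every point:*

- (a) *some continuous method accumulates at B-stationary points;*
- (b) *some monotone continuous method does;*
- (c) *every trap of every $f\in\mathcal F$ is B-stationary;*
- (d) *condition (1.3) holds.*

Clearly, (b) implies (a), and (a) implies (c). Proposition 4.4 shows that (c) implies (b). Proposition 4.2, applied to linear functions, shows that (c) implies Clarke regularity.

The equivalence of (c) and (d) is proven in three parts. The first derives (c) from (d). For the converse, a point near $y+tw$ must be selected continuously in $(y,t)$. We attach to the target region a thin spike that reaches back to $y$, and retract the spike, pushing the selected point along. The second part does so for $t$ in a compact interval, and the third lets $t$ tend to zero.

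### 5.1. First part: descent along continuously tangent vectors

**Proposition 5.2.** *If $x$ is a trap of $f$, then $\langle\nabla f(x),w\rangle\ge0$ for all $w\in T^c_C(x)$. In particular, (d) implies (c).*

*Proof.* Assume that $\langle\nabla f(x),w\rangle<0$ with $w\in T^c_C(x)$. There are $\varepsilon>0$ and an open neighborhood $\mathcal G$ of $f$ such that $\langle\nabla g(z),v\rangle<0$ for all $g\in\mathcal G$, $z\in B[x,\varepsilon]$, and $v\in B[w,\varepsilon]$. Take $\delta$ and $H$ from Definition 1.2, with $\delta(1+\|w\|+\varepsilon)\le\varepsilon$. By the mean value theorem, $g(H(y,t))<g(y)$ if $g\in\mathcal G$ and $t>0$.

Let $\theta:\mathcal F\times C\to[0,\delta]$ be continuous and positive at $(f,x)$, with closed support in $\mathcal G\times B(x,\delta)$. Define $\Phi(g,y):=H(y,\theta(g,y))$ on that support and $\Phi(g,y):=y$ elsewhere. This is a continuous descent map with $\Phi(f,x)\ne x$. ∎

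### 5.2. Second part: retracting a spike

Assume (c). Fix $x\in C$, a unit vector $w\in T_C(x)$, and $\varepsilon\in(0,1)$. Write $u^\perp:=u-\langle u,w\rangle w$. Let $b:\mathcal E\to[0,1]$ be a smooth function of $u^\perp$ alone, equal to $1$ if $u^\perp=0$ and to $0$ if $\|u^\perp\|\ge\varepsilon/2$. Set $M:=1+2\max\|\nabla b\|$.

There is $\delta>0$ such that no $z\in C\cap B[x,4\delta]$ has a regular normal $v$ with
$$\|v\|\le M,\qquad\langle v,w\rangle=1.\tag{5.1}$$
Otherwise, a limit of such normals would lie in $N_C(x)=\widehat N_C(x)$ and have inner product $1$ with the tangent vector $w$.

Let $\Lambda:=(C\cap B[x,\delta])\times(0,\delta]$. For $p=(y,t)\in\Lambda$ and $\ell\in[0,2]$, define
$$u_p(z):=\frac{z-y}{t}-w,\qquad g_{p,\ell}(z):=-\langle u_p(z),w\rangle-\ell\,b(u_p(z)),$$
and let
$$Q:=\{u\in\mathcal E\mid\|u^\perp\|<\varepsilon,\ -3<\langle u,w\rangle<\varepsilon\}.$$
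If $u_p(z)\in Q$, then $\|z-y\|\le3t$, so $\|z-x\|\le4\delta$. Moreover, the vector $-t\nabla g_{p,\ell}(z)=w+\ell\nabla b(u_p(z))$ satisfies (5.1). By (c),
$$z\in C\text{ and }u_p(z)\in Q\quad\Longrightarrow\quad z\text{ is not a trap of }g_{p,\ell}.\tag{5.2}$$

Given a continuous $\lambda:(0,\delta]\to[0,2]$, call a continuous map $\zeta:\Lambda\to C$ *$\lambda$-admissible* if, for all $p=(y,t)\in\Lambda$,
$$u_p(\zeta(p))\in Q\quad\text{and}\quad g_{p,\lambda(t)}(\zeta(p))<0.$$
The number $\lambda(t)$ is the length of the spike, in units of $t$.

**Proposition 5.3.** *Let $\lambda,\lambda':(0,\delta]\to[0,2]$ be continuous and agree outside a compact set $I\subseteq(0,\delta]$. Let $J\supseteq I$ be open in $(0,\delta]$. For every $\lambda$-admissible map $\zeta$, some $\lambda'$-admissible map agrees with $\zeta$ wherever $t\notin J$.*

*Proof.* Let $\lambda_s:=(1-s)\lambda+s\lambda'$. Let $S$ be the set of $s\in[0,1]$ for which some $\lambda_s$-admissible map agrees with $\zeta$ wherever $t\notin J$. Then $0\in S$. The set $S$ is open in $[0,1]$, because varying $s$ only affects a strict inequality on the compact set $\{(y,t)\in\Lambda\mid t\in I\}$. It remains to show that $S$ is closed.

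Let $S\ni s_k\to s$, with corresponding maps $\zeta_k$. Write $g_p:=g_{p,\lambda_s(t)}$ and define
$$K:=\{(p,z)\in\Lambda\times C\mid t\in I,\ g_p(z)=0,\ \|u_p(z)^\perp\|\le\varepsilon/2\},$$
$$W:=\{(p,z)\in\Lambda\times C\mid t\in J,\ u_p(z)\in Q\}.$$
On $K$, we have $\langle u_p(z),w\rangle\in[-2,0]$. Hence, $K$ is a compact subset of the open set $W$. By (5.2), Proposition 4.5 applies and provides a map $R_1$. The maps $\zeta_k'(p):=R_1(p,\zeta_k(p))$ agree with $\zeta$ wherever $t\notin J$, and $u_p(\zeta'_k(p))\in Q$ for all $p$.

Assume that no $\zeta'_k$ is $\lambda_s$-admissible. Then there are $p_k=(y_k,t_k)$ such that, with $z_k:=\zeta_k(p_k)$,
$$0\le g_{p_k}(R_1(p_k,z_k))\le g_{p_k}(z_k)<\big(\lambda_{s_k}(t_k)-\lambda_s(t_k)\big)\,b(u_{p_k}(z_k)),$$
where the last inequality is the admissibility of $\zeta_k$. It follows that $t_k\in I$, $\|u_{p_k}(z_k)^\perp\|<\varepsilon/2$, and $g_{p_k}(z_k)\to0$. A subsequence of $(p_k,z_k)$ therefore converges to some $(p,z)\in K$. In the limit, $g_p(R_1(p,z))\ge0=g_p(z)$, which contradicts the strict decrease on $K$. Thus, $s\in S$, and $S=[0,1]$. ∎

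### 5.3. Third part: proofs of Theorems 5.1 and 1.3

Let $\lambda^0:=2$. The map $\zeta^0(y,t):=y$ is $\lambda^0$-admissible, since $u_p(y)=-w$ and $g_{p,2}(y)=-1$. For $k\ge1$, let $\lambda^k$ equal $2$ on $(0,2^{-k}\delta]$, vanish on $[2^{1-k}\delta,\delta]$, and be affine in between.

The functions $\lambda^{k-1}$ and $\lambda^k$ agree outside $[2^{-k}\delta,2^{2-k}\delta]$. By Proposition 5.3 and induction, there are $\lambda^k$-admissible maps $\zeta^k$ such that $\zeta^k=\zeta^{k-1}$ wherever $t\ge2^{3-k}\delta$. Near each point of $\Lambda$, this sequence is eventually constant. Its limit $H$ is thus continuous and $0$-admissible. This means that $u:=u_p(H(p))$ satisfies $\|u^\perp\|<\varepsilon$ and $0<\langle u,w\rangle<\varepsilon$, whence
$$\|H(y,t)-y-tw\|\le2\varepsilon t.$$
Setting $H(y,0):=y$ preserves continuity. Since $\varepsilon$ is arbitrary, $w\in T^c_C(x)$. As $T^c_C(x)$ is a cone, (d) holds and Theorem 5.1 is proven.

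Only the second item of Theorem 1.3 remains. Its conditions are sufficient by the first item. Conversely, if a continuous method accumulates at P-stationary points, then (1.3) holds and all traps are P-stationary. Proposition 4.2, applied to linear functions, then gives $\widehat N_C(x)\subseteq N^P_C(x)$ for all $x\in C$. ∎

## 6. Analysis for a real algebraic set

This section proves Theorem 1.4. Assume first that $C$ is a $C^1$ submanifold near $x$, with a local parametrization $\varphi$ such that $\varphi(0)=x$. For $w=D\varphi(0)v$, the map $H(y,t):=\varphi(\varphi^{-1}(y)+tv)$ satisfies (1.2) if $\delta$ is small. This proves one implication.

For the other, let $C$ be a real algebraic set satisfying (1.3). By Theorem 5.1, it is Clarke regular.

**Proposition 6.1.** *For every $x\in C$, $T_C(x)$ is a linear subspace.*

*Proof.* The cone $T_C(x)$ is convex. If it is not a subspace, it contains a unit vector $w$ with $-w\notin T_C(x)$. There are then $\varepsilon\in(0,1)$ and $R>0$ such that
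$$\|x-y-tw\|>\varepsilon t\quad\text{for all }y\in C\cap B[x,R]\text{ and }t>0.$$
Decrease $R$ so that (T1) applies. Take $\delta$ and $H$ from Definition 1.2, and let $\rho:=\min\{\delta,R/3\}$. For all $y\in C\cap B[x,\rho]$ and $t\in(0,\rho]$, the point $H(y,t)$ lies in $B[x,R]\setminus\{x\}$.

Consequently, the inclusion
$$(C\cap B[x,\rho])\setminus\{x\}\hookrightarrow(C\cap B[x,R])\setminus\{x\}$$
is homotopic to $H(\cdot,\rho)$. The latter map extends to the contractible set $C\cap B[x,\rho]$, so the inclusion is null-homotopic. By (T1), it is also a homotopy equivalence between spaces that are homotopy equivalent to the link. The link, which is nonempty since $w\ne0$, is thus contractible. Its Euler characteristic is $1$, contradicting (T3). ∎

**Proposition 6.2.** *Near every $x\in C$, the set $C-x$ is the graph of a continuous map from a neighborhood of $0$ in $L:=T_C(x)$ to $L^\perp$.*

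*Proof.* Assume that $x=0$, and let $\pi$ be the orthogonal projection onto $L$. For $\rho$ small, $K:=C\cap B[0,\rho]$ is contractible and every $y\in C\cap B[0,4\rho]$ satisfies
$$\|y\|\le\tfrac87\|\pi y\|,\qquad\widehat N_C(y)\cap L=\{0\}.\tag{6.1}$$
The first relation follows from the definition of the tangent cone, and the second from $N_C(0)=L^\perp$.

Fix $a\in L$ with $\|a\|\le\rho/2$, and let $C_a:=\{y\in C\cap B[0,4\rho]\mid\pi y=a\}$. By (6.1), $C_a\subseteq B(0,\rho)$. Thus, $C_a$ is compact, and open in the algebraic set $C\cap\pi^{-1}(a)$. We show that it is contractible, and then that it is a point.

Run the method $(\Phi_i)$ of Theorem 5.1(b) on $f:=\|\pi(\cdot)-a\|^2$ from the points of $K$. We have $f\le9\rho^2/4$ on $K$ and, by (6.1), $f\ge9\rho^2$ on $C\cap\partial B(0,4\rho)$. By Proposition 4.1, the iterates stay in $B(0,4\rho)$. Their accumulation points are B-stationary. Since $\nabla f(y)=2(\pi y-a)\in L$, these points lie in $C_a$, by (6.1). Hence, $C_a\ne\emptyset$ and $f(\Phi_i(f,\cdot))\downarrow0$ on $K$, uniformly by Dini's theorem.

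For $i$ large, $\Phi_i(f,\cdot)$ therefore maps $K$ into a neighborhood of $C_a$ that retracts onto $C_a$, as given by (T2). It also fixes $C_a$ pointwise, by Proposition 4.2. Thus, $C_a$ is a retract of $K$, and is contractible.

Triangulate $C_a$, and assume that its dimension $D$ is positive. Consider an interior point of a $(D-1)$-simplex that is a face of $j$ simplices of dimension $D$. Its link is a $(D-2)$-sphere (empty if $D=1$) with $j$ cells attached, so its Euler characteristic has the parity of $j$. By (T3), $j$ is even. By (T4), $C_a$ is not contractible, a contradiction. Hence, $D=0$ and $C_a$ is a point. This point depends continuously on $a$, because the graph is compact. ∎

By Proposition 6.2 and invariance of dimension, $\dim T_C(y)$ is locally constant. By Clarke regularity, $y\mapsto T_C(y)^\perp$ has a closed graph. Hence, $y\mapsto T_C(y)$ is continuous as a map into the Grassmannian.

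Let $\psi$ be the map given by Proposition 6.2 at $x=0$. For $a\in L$ small, $T_C(a+\psi(a))$ is the graph of a linear map $A_a:L\to L^\perp$ that is continuous in $a$. By definition of the tangent cone, the increment $\Delta:=\psi(a+h)-\psi(a)$ satisfies $\|\Delta-A_ah\|=o(\|h\|+\|\Delta\|)$ as $h\to0$. This implies $\|\Delta\|=O(\|h\|)$, and then $D\psi(a)=A_a$. Thus, $\psi$ is $C^1$, and Theorem 1.4 is proven. ∎

## 7. Analysis for the determinantal variety

In this section, $C=\mathbb R^{m\times n}_{\le r}$ with $m\ge n>r\ge1$. In suitable orthonormal bases, a matrix $X\in C$ of rank $s$ is $\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible of order $s$. Let $\kappa$ be the spectral norm of $\Sigma^{-1}$, with $\kappa:=1$ if $s=0$. For $Y\in C$ with $\|Y-X\|\le1/(2\kappa)$, the spectral norm of $Y_{11}^{-1}$ is at most $2\kappa$. The Schur complement $S(Y):=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$, which is $Y$ if $s=0$, therefore satisfies
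$$\operatorname{rank}S(Y)\le r-s,\qquad\|S(Y)-Y_{22}\|\le\kappa\|Y-X\|^2.\tag{7.1}$$

### 7.1. Traps

This subsection proves the first item of Theorem 1.5. Its last assertion follows from Proposition 4.4 once the traps are identified.

The maps $(Y,t)\mapsto(I+tA)Y$ and $(Y,t)\mapsto Y(I+tB)$ show that $AX$ and $XB$ lie in $T^c_C(X)$ for all square $A$ and $B$. By Proposition 5.2, every trap satisfies the two equations.

Conversely, assume that they hold, so that $G:=-\nabla f(X)=\operatorname{diag}(0,G_0)$. If $s=r$, then $X$ is B-stationary, hence a trap. Let therefore $k:=r-s\ge1$ and $d:=n-s>k$. Since $\mathcal S$ is closed, we may assume that $f$ is smooth and that $G_0$ has full column rank $d$. We may also assume that $f$ agrees near $X$ with
$$q(Y):=f(X)-\langle G,Y-X\rangle+\kappa\|G\|\,\|Y-X\|^2.$$
Indeed, if $\chi$ is smooth, compactly supported, and equal to $1$ near $0$, then $f+\chi((\cdot-X)/\delta)(q-f)\to f$ in $\mathcal F$ as $\delta\downarrow0$.

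Let $W$ be a small open neighborhood of $X$ in $C$ and $W^-:=\{Y\in W\mid f(Y)<f(X)\}$. By (7.1), $\langle G_0,S(Y)\rangle\ge f(X)-f(Y)$ on $W$. Thus, $S(Y)\ne0$ on $W^-$, and $\varpi(Y):=S(Y)^\top S(Y)/\|S(Y)\|^2$ defines a continuous map from $W^-$ to
$$\mathcal Z:=\{M\in\mathbb R^{d\times d}\mid M=M^\top\succeq0,\ \operatorname{tr}M=1,\ \operatorname{rank}M\le k\}.$$

In the other direction, let $\iota_\rho(M):=X+\rho\operatorname{diag}(0,G_0M)\in C$. Since $G_0^\top G_0\succ0$, there is $\bar\rho>0$ such that $\iota_\rho(\mathcal Z)\subseteq W^-$ for all $\rho\in(0,\bar\rho]$. The matrix $\varpi(\iota_{\bar\rho}(M))$ is a positive multiple of $MG_0^\top G_0M$, which has the same range as $M$. Hence, $\varpi\circ\iota_{\bar\rho}$ is homotopic to the identity of $\mathcal Z$ along line segments.

Assume that $X$ is not a trap. Apply Proposition 4.5 without parameter and with $K=\{X\}$. Within $W^-$, the map $\iota_{\bar\rho}$ is homotopic to $R_1\circ\iota_{\bar\rho}$. The maps $R_1\circ\iota_\rho$, $\rho\in[0,\bar\rho]$, deform the latter to the constant $R_1(X)\in W^-$. Composing with $\varpi$ shows that $\mathcal Z$ is contractible.

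However, the matrices of rank $k$ in the compact semialgebraic set $\mathcal Z$ form an open subset that is a manifold of dimension $D:=dk-k(k-1)/2-1\ge1$. The rest of $\mathcal Z$ is empty or has dimension $D-(d-k+1)\le D-2$. In a triangulation, every $(D-1)$-simplex is thus a face of exactly two $D$-simplices. This contradicts (T4). ∎

### 7.2. Branches

For the upper bound in the second item of Theorem 1.5, take the first column in which $X$ and $Z$ differ, and replace it in $X$ by that of $Z$. This map has $n$ branches. The lower bound uses characteristic classes, which appear nowhere else in the paper, and is proven in Appendix A.

**Remark 7.1.** The exception in the second item cannot be removed. Let $r=2$ and $n\in\{4,8\}$. Multiplication by the imaginary quaternion or octonion units gives matrices $J_1,\dots,J_{n-1}$ such that $v,J_1v,\dots,J_{n-1}v$ is an orthonormal basis for every unit vector $v$. If $\operatorname{rank}X=1$, let $v$ span its row space. If $X=0$, let $v$ be a fixed unit vector. Let $\Pi_j$ be the orthogonal projector onto $\operatorname{span}\{v,J_jv\}$, which does not depend on the sign of $v$. Then $\|Z\Pi_j-Z\|\le\|X-Z\|$, strictly for some $j$ if $Z\ne X$.

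To obtain continuity at $X=0$ as well, let $\eta:=\|X\|/\|Z\|$, with $\eta:=\infty$ if $Z=0$. The candidates $Z\Pi_j$ alone give $n-1$ branches on the pairs with $\eta>0$. Thus, on the pairs with $\operatorname{rank}X=r-1$, which are the only ones used in Appendix A, the least number of branches is exactly $n-1$. We do not claim that these branches extend to $\eta=0$; the remark only shows that the exception cannot be removed from a lower bound based on those pairs.

It remains to prove the third item. Let $X^-$ be obtained from $X$ by replacing each singular value $\sigma_i$ with $\max\{\sigma_i-\sigma_r,0\}$. The map $X\mapsto X^-$ is continuous, takes values of rank less than $r$, and fixes the matrices of rank less than $r$. With $e_1,\dots,e_n$ the standard basis of $\mathbb R^n$, define
$$X':=X+\frac{(Z-X)X^\top X}{1+\|X\|^2},\qquad Y_0:=X'+\frac{X'X'^\top(Z-X')}{1+\|X'\|^2},$$
$$Y_j:=X^-+(Z-X^-)e_je_j^\top\quad\text{for }j\in\{1,\dots,n\}.$$
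All these matrices lie in $C$ and are continuous in $(X,Z)$. Let $\Gamma(X,Z)$ be the first of $Y_0,\dots,Y_n$ that is closest to $Z$. Then $\Gamma$ has $n+1$ branches, and
$$\gamma(X,Z):=\|X-Z\|^2-\min_j\|Y_j-Z\|^2$$
is continuous. Expanding the squares gives
$$\gamma(X,Z)\ge\frac{\|(Z-X)X^\top\|^2}{1+\|X\|^2}+\frac{\|X'^\top(Z-X')\|^2}{1+\|X'\|^2}\ge0.\tag{7.2}$$

Let $Z:=X-\alpha\nabla f(X)$ and $Y:=\Gamma(X,Z)$. By Lipschitz continuity of $\nabla f$,
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac{\|Y-X\|^2}{2\alpha}=f(X)-\frac{\gamma(X,Z)}{2\alpha}.$$
Hence, every accumulation point $X$ satisfies $\gamma(X,X-\alpha\nabla f(X))=0$. If $\operatorname{rank}X=r$, then (7.2) yields $\nabla f(X)X^\top=0$, $X'=X$, and $X^\top\nabla f(X)=0$. If $\operatorname{rank}X<r$, then the candidates $Y_1,\dots,Y_n$ show that every column of $\nabla f(X)$ vanishes. In both cases, $X$ is B-stationary. ∎

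## 8. Two simple examples

The first example shows that a better initialization does not remove the obstruction, even for the simplest objective functions. It covers the four feasible sets of [21, §7], which are nonconvex cones.

**Proposition 8.1.** *Let $C$ be a closed nonconvex cone and $f_a:=\frac12\|\cdot-a\|^2$. Let $x_i:\mathcal E\to C$, $i\in\mathbb N$, be continuous maps such that $f_a(x_i(a))$ is nonincreasing in $i$ for every $a$. Then, for some $a$, no accumulation point of $(x_i(a))_{i\in\mathbb N}$ is B-stationary for $f_a$.*

*Proof.* We may assume that $C$ spans $\mathcal E$. Since $C$ is closed and nonconvex, the interior of its convex hull contains a point $u\notin C$. Consider the hemisphere $\mathcal H:=\{a\mid\|a\|=1,\ \langle a,u\rangle\ge0\}$, and let $a\in\mathcal H$. The origin is not B-stationary for $f_a$, since that would imply $\langle a,u\rangle<0$. A nonzero B-stationary point $x$ satisfies $\langle a-x,x\rangle=0$, hence $\|x-a\|<1$.

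If the conclusion fails, the increasing open sets $\{a\mid\|x_i(a)-a\|<1\}$ cover $\mathcal H$, so one of them contains $\mathcal H$. For that $i$, $\langle a,x_i(a)\rangle>0$ on $\mathcal H$. Thus, $x_i(a)$ is not a nonpositive multiple of $u$. It is not a positive multiple either, because $u\notin C$. Its normalized projection onto the hyperplane orthogonal to $u$ therefore maps $\mathcal H$ continuously to the boundary sphere of $\mathcal H$. On that sphere, the map has positive inner product with $a$, so it is homotopic to the identity. This is impossible, since $\mathcal H$ is a disk. ∎

The second example separates traps from apocalypses.

**Example 8.2.** The double parabola $C:=\{x\in\mathbb R^2\mid x_2^2=x_1^4\}$ is Clarke regular and has no apocalypse [17, Remark 2.9]. For $f(x):=-x_1$, the origin is not even Clarke stationary, yet it is a trap. Otherwise, some $\Phi^\tau$ would send it into one of the two arcs on which $x_1>0$. By continuity, $\Phi^\tau$ would also send there a nearby point $y$ of the other arc. The path $(\Phi^{\tau'}(f,y))_{\tau'\in[0,\tau]}$ would then pass through the origin, although $f(0)>f(y)$.

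## 9. Conclusion

The guarantee of PGD established in [21] requires discontinuities exactly on the sets that violate (1.3). These include every set that is not Clarke regular, and so every set on which B-stationarity improves on M-stationarity. They also include every real algebraic set that fails to be a $C^1$ submanifold at some point.

The results have three limitations. First, they are worst-case statements and do not rule out almost sure guarantees under random initialization. Second, the method of Proposition 4.4 is only shown to exist, with no claim about its cost. Third, Theorem 1.5 leaves the number of branches undetermined by one when $n$ and $r$ are both even, and does not decide whether a complete method needs the extra branch of $\Gamma$.

## Appendix A. Proof of the lower bound in Theorem 1.5

If $X$ and $Z$ are supported in a leading block, then truncating $Y$ to that block increases neither its rank nor its distance to $Z$. We may thus assume that $m=n$. If $n$ and $r$ are both even, then $r<n-1$, and the same argument replaces $n$ with $n-1$. It therefore suffices to show that, if $n$ and $r$ are not both even, a map $Y$ as in the second item with $k$ branches satisfies $k\ge n$. Cohomology has rational coefficients; see [18] for Euler and Thom classes.

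**A plane bundle.** Let $\mathcal B$ be the compact manifold of pairs $(\xi,\eta)$, where $\xi$ is an oriented plane in $\mathbb R^n$ and $\eta\subseteq\xi^\perp$ is a subspace of dimension $r-1$. Write $\Pi_\xi$ and $\Pi_\eta$ for the orthogonal projectors. Let $V\to\mathcal B$ be the oriented plane bundle whose fiber consists of the traceless symmetric matrices $g$ with $g=\Pi_\xi g\Pi_\xi$. We claim that its Euler class satisfies
$$e(V)^{n-2}\ne0.\tag{A.1}$$

A rotation of $\xi$ acts on the fiber by twice its angle, so $e(V)=\pm2e(\xi)$. The manifold of oriented planes is a smooth quadric in $\mathbb{CP}^{n-1}$, on which $e(\xi)$ is the hyperplane class up to sign. Hence, $e(\xi)^{n-2}$ evaluates to $\pm2$ on the quadric.

The manifold $\mathcal B$ fibers over the quadric, with fiber the Grassmannian of $(r-1)$-dimensional subspaces of $\mathbb R^{n-2}$. The Euler characteristic of this Grassmannian vanishes only if $n-2$ is even and $r-1$ is odd, which is excluded. For a smooth bundle of closed manifolds whose fiber has nonzero Euler characteristic, pullback is injective in rational cohomology [1]. This proves (A.1).

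**Sections obtained from the branches.** Let $\mathcal D\subseteq V$ be the closed unit disk bundle. To $g\in\mathcal D$ over $(\xi,\eta)$, associate
$$X:=\Pi_\eta,\qquad G:=g+(1-\|g\|)\Pi_\xi,\qquad Z:=X+G/8.$$
Then $\operatorname{rank}X=r-1$ and $0<\|G\|\le\sqrt2$. Let $Y:=Y(X,Z)$ and $\Delta:=Y-X$. The inequality $\|Y-Z\|<\|X-Z\|$ gives $\|\Delta\|<1/2$ and $\langle G,\Delta\rangle>4\|\Delta\|^2$.

View the Schur complement $S(Y)$ as an operator on $\eta^\perp$, and set $N:=\Pi_\xi S(Y)\Pi_\xi$. By (7.1) with $\kappa=1$, $\operatorname{rank}N\le1$ and
$$\langle G,N\rangle=\langle G,S(Y)\rangle\ge\langle G,\Delta\rangle-\sqrt2\|\Delta\|^2>0.$$
Thus, $N$ has rank one. Its orthogonal projection onto the fiber of $V$ is nonzero: otherwise, $N$ would be a multiple of a rotation of $\xi$, of rank $0$ or $2$. Let $\sigma(g)$ be this projection, normalized. If $\|g\|=1$, then $G=g$, so $\langle\sigma(g),g\rangle>0$. Moreover, $\mathcal D$ is the union of sets $\mathcal A_1,\dots,\mathcal A_k$ on each of which $\sigma$ is continuous.

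**Extension of the sections.** Fix $j$ and a metric on $\mathcal D$. For $a\in\mathcal A_j$ and $g\in\mathcal D$, let $\sigma_a(g)$ be the orthogonal projection of the matrix $\sigma(a)$ onto the fiber containing $g$. Choose $\rho_a>0$ such that:

- $\|\sigma(a')-\sigma(a)\|<1/2$ for all $a'\in\mathcal A_j\cap B(a,2\rho_a)$;
- for all $g\in B(a,\rho_a)$, $\|\sigma_a(g)-\sigma(a)\|<1/2$ and, if $\|g\|=1$, $\langle\sigma_a(g),g\rangle>0$.

On $\mathcal U:=\bigcup_aB(a,\rho_a)$, average the $\sigma_a$ with a locally finite partition of unity subordinate to these balls. At a given point, let $a_0$ be an active index of largest radius. All active $\sigma_a(g)$ are at distance less than $1$ from the unit matrix $\sigma(a_0)$, so the average is nonzero.

Multiply the average by a continuous function on $\mathcal D$ that is positive on $\mathcal U$ and zero elsewhere, and extend the product by zero. Call the result $s_j$, and set
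$$s_j(g):=s_j(g/\|g\|)+(\|g\|-1)g\quad\text{on }V_\infty:=\{g\in V\mid\|g\|>1\}.$$
The map $s_j:V\to V$ is continuous, preserves the fibers, and does not vanish on $\mathcal A_j$. It also satisfies $\langle s_j(g),g\rangle>0$ on $V_\infty$.

**Cup products.** The open sets $O_j:=\{g\in V\mid s_j(g)\ne0\}$ contain $V_\infty$ and cover $V$. Let $V_0$ be the complement of the zero section, and $U\in H^2(V,V_0)$ the Thom class. The product of the classes $s_j^*U\in H^2(V,O_j)$ lies in $H^{2k}(V,V)=0$.

As a map of pairs $(V,V_\infty)\to(V,V_0)$, each $s_j$ is homotopic along line segments to the inclusion, which induces an isomorphism in cohomology. Therefore, $U^k=0$. The Thom isomorphism sends $e(V)^{k-1}$ to $U^k$, so $e(V)^{k-1}=0$. By (A.1), $k\ge n$. ∎
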